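# The Non-Monotonic Rule that a Simple Perceptron Learns Worst

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple perceptron without threshold learns, on Gaussian inputs, from a teacher whose transfer function is odd and changes sign at most $k$ times on the positive half-line. We ask how close to $1/2$ such a teacher can hold the best possible generalization error. The hardest teacher is unique up to sign, and it is characterized by the coexistence of $k+1$ optimal overlaps. For $k=1$ it is the reversed wedge at the first order transition described by Inoue, Nishimori and Kabashima. Our main result is that, as $k\to\infty$, its best possible error is
$$\frac12-(1+o(1))\,\frac{4\sqrt e}{\pi^{3/2}(2k)^{1/4}}\;e^{-\pi\sqrt{k/2}} .$$
We also locate the bulk of its sign changes and optimal overlaps.

## 1 Introduction

When a rule is unlearnable, every learning strategy is judged against the smallest generalization error that the student's architecture permits. Inoue, Nishimori and Kabashima [1] computed this bound for a simple perceptron learning from a reversed-wedge teacher of width $a$, a system also studied in [2, 3]. The bound is largest at $a_{c2}\approx0.8$, where it is about $0.42$. At the same width the optimal overlap jumps from $1$ to a negative value. We ask how much harder a teacher can be if its output reverses $k$ times, and whether the hardest teacher always lies at a phase transition.

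The student has output $\operatorname{sign}(u)$ and the teacher has output $T(v)$. The fields $u,v$ are standard Gaussian variables whose correlation is the overlap $R\in[-1,1]$ of the two weight vectors. This is exact for Gaussian inputs in any dimension $N\ge2$, and it is the limit $N\to\infty$ for the spherical inputs of [1]. Let $\mathcal T_k$ be the set of transfer functions
$$T(v)=\operatorname{sign}\Big[v\prod_{j=1}^m(a_j^2-v^2)\Big],\qquad 0<a_1<\dots<a_m,\quad 0\le m\le k .$$
We call the $a_j$ reversal points. The generalization error $E_T(R)=\Pr[T(v)\ne\operatorname{sign}(u)]$ satisfies $E_T(-R)=1-E_T(R)$, so the overall sign of $T$ is immaterial. Put
$$\gamma(T)=1-2\min_R E_T(R),\qquad \gamma_k=\inf_{T\in\mathcal T_k}\gamma(T).$$
Thus $(1-\gamma_k)/2$ is the largest error that $k$ reversals can force on every student. We prove the following.

- Exactly one teacher in $\mathcal T_k$ attains $\gamma_k$, and it has $k+1$ optimal overlaps (Theorem 1).
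- As $k\to\infty$, $\gamma_k\sim 8\sqrt e\,\pi^{-3/2}(2k)^{-1/4}e^{-\pi\sqrt{k/2}}$ (Theorem 2).
- For $j/k$ away from $0$ and $1$, this teacher has $a_j=k^{O(1)}e^{-\pi(\sqrt k-\sqrt j)/\sqrt2}$ (Theorem 3).

The closest result we know for general $k$ concerns students *with* a threshold. Diakonikolas, Kane and Zarifis [4] showed that such a student can always reach a correlation of order $1/k$. The reason is that some interval on which $T$ is constant has probability at least $1/(2k+2)$, and its indicator is half the difference of two threshold units. Theorem 2 shows that removing the threshold turns this power law into a root-exponential one. Computational hardness for students without threshold is treated in [5], but we know of no earlier determination of $\gamma_k$ for $k\ge2$, even on the logarithmic scale.

Our tools come from approximation theory. Theorem 1 follows the classical pattern for totally positive kernels, due to Karlin, Micchelli and Pinkus [6, 7], and we give a direct proof. Theorem 2 is the main new result. It is an analogue of the theorems of Newman [8] and Stahl [9] on rational approximation of $|x|$. We use contour interpolation in the manner of sinc methods [10], at nodes defined by a nearly quadratic phase. Such nodes are also used in [11], which finds the best error $\exp(-\pi\sqrt{2\beta n}+o(\sqrt n))$ in a related problem on $n$-term exponential sums. Here we determine the prefactor as well as the exponent.

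## 2 The hardest teacher

### 2.1 Reduction to a Laplace transform

Write $T(v)=\operatorname{sign}(v)\,h(v^2/2)$ and identify $T$ with $h$. Then $h=1$ near $0$, and $h$ changes sign at the points $s_j=a_j^2/2$. Let $\hat h(\lambda)=\int_0^\infty h(s)e^{-\lambda s}ds$.

With $\kappa=R/\sqrt{1-R^2}$, we have $1-2E_T(R)=\mathbb E[T(v)\operatorname{erf}(\kappa v/\sqrt2)]$. The derivative of this in $\kappa$ is $\frac2\pi\hat h(1+\kappa^2)$. For $R\ge0$ substitute $\kappa=\sqrt2\sinh(x/2)$, so that $\cosh x=1/(1-R^2)$. Then
$$1-2E_T(R)=C_h(x):=\frac{\sqrt2}{\pi}\int_0^x\hat h(\cosh t)\cosh\frac t2\,dt,\qquad 0\le x\le\infty,\tag{1}$$
and $\gamma(h)=\max|C_h|$. We use (1) to define $C_g$ for any bounded $g$. If $|g|\le1$, then
$$|\hat g(\lambda)|\le1/\lambda,\qquad |C_g'(x)|\le e^{-x/2}.\tag{2}$$

We say that a real function $g$ has *at most $m$ sign changes* if $gh\ge0$ or $gh\le0$ for some $h\in\mathcal T_m$. The next lemma is Laguerre's rule of signs.

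**Lemma 1.** *Let $g$ be nonzero on a set of positive measure, with $\hat g$ absolutely convergent for $\lambda>0$. Suppose $gh\ge0$ for some $h\in\mathcal T_m$. Then $\hat g$ has at most $m$ positive zeros, counted with multiplicity. If it has $m$, it is positive beyond the last one.*

*Proof.* The case without sign changes is clear. In general, the derivative of $e^{\lambda s_1}\hat g$ is $e^{\lambda s_1}$ times the transform of $(s_1-s)g$, which has at most $m-1$ sign changes. Rolle's theorem and induction give the first claim.

If there are $m$ zeros, $g$ cannot vanish almost everywhere on $(0,s_1)$, since it would then have at most $m-1$ sign changes. This interval makes a positive contribution to $\hat g$, which dominates as $\lambda\to\infty$. ∎

We also use the **Hobby–Rice theorem** [12]: *for any real $f_1,\dots,f_n\in L^1(0,\infty)$ there is $h\in\mathcal T_n$ with $\int hf_i\,ds=0$ for all $i$.*

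### 2.2 Coexistence of optimal overlaps

**Theorem 1.** *For each $k\ge1$, exactly one $T\in\mathcal T_k$ has $\gamma(T)=\gamma_k$. It has $k$ reversal points and the following properties.*

1. *There are numbers $1=R_0>R_1>\dots>R_k>0$ such that the local minima of $E_T$ are exactly the points $(-1)^jR_j$. All of them are global minima.*
2. *No other teacher in $\mathcal T_k$ has $k+1$ optimal overlaps.*
3. *An arbitrarily small change of the reversal points can make any prescribed one of these branches the only global minimum.*

*Proof.* The function $\gamma$ is continuous on the compact set $0\le s_1\le\dots\le s_k\le\infty$, so a minimizer $h$ exists. Let it have $m$ reversal points. By Lemma 1, $\gamma_k>0$.

*Alternation.* We claim that there are points $\infty=x_0>x_1>\dots>x_m>0$ with
$$C_h(x_i)=(-1)^i\gamma(h).\tag{3}$$
This is clear for $m=0$. For $m\ge1$, the gradient $\nabla C_h(x)$ with respect to $(s_1,\dots,s_m)$ has components $2(-1)^{j-1}K(x,s_j)$, where
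$$K(x,s)=\frac{\sqrt2}{\pi}\int_0^xe^{-s\cosh t}\cosh\frac t2\,dt .$$
Consider the vectors $\operatorname{sign}(C_h(x))\nabla C_h(x)$ at the points where $|C_h(x)|=\gamma_k$. Their convex hull contains $0$, since otherwise a small step in a separating direction would reduce $\gamma$. By Carathéodory's theorem there are such points $x_0>\dots>x_n$, with $n\le m$, and numbers $\beta_i\neq0$ with the sign of $C_h(x_i)$, for which
$$\sum_i\beta_iK(x_i,s_j)=0\qquad(1\le j\le m).\tag{4}$$

Put $x_{n+1}=0$. The function $\sum_i\beta_iK(x_i,s)$ is the Laplace transform of a nonzero function of $\cosh t$, whose sign on $x_{i+1}<t<x_i$ is that of $\beta_0+\dots+\beta_i$. By (4) and Lemma 1, $n=m$ and these partial sums alternate strictly in sign. Hence the $\beta_i$ alternate too.

Each finite $x_i$ gives a zero $\cosh x_i$ of $\hat h$. By Lemma 1, therefore, $x_0=\infty$, and $\cosh x_1,\dots,\cosh x_m$ are simple zeros and are the only positive zeros of $\hat h$. Also $\hat h>0$ beyond $\cosh x_1$. This proves (3).

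*All $k$ reversals are used.* Suppose $m<k$. By (3), $C_h$ has $m$ zeros $z_i\in(0,\infty)$. The Hobby–Rice theorem gives $g\in\mathcal T_{m+1}$ with $C_g(z_i)=0$ for all $i$ and $C_g(\infty)=0$.

Choose $z$ with $|C_g(z)|=\gamma(g)\ge\gamma_k$, and put $t=C_h(z)/C_g(z)\in[-1,1]$. The function $f=h-tg$ satisfies $fh\ge0$, and it is nonzero because $C_f(\infty)=\gamma_k$. But $C_f$ vanishes at the $m+2$ distinct points $0,z,z_1,\dots,z_m$. Thus $\hat f$ has $m+1$ zeros, contrary to Lemma 1.

Hence $m=k$, and property 1 follows with $1-R_j^2=1/\cosh x_j$.

*Uniqueness.* Let $h\in\mathcal T_k$ be any teacher satisfying (3) with $m=k$. Suppose $g\in\mathcal T_k$ differs from $h$ and has $\gamma(g)\le\gamma(h)$. Then $f=g-h$ satisfies $fg\ge0$ and $(-1)^iC_f(x_i)\le0$ for $0\le i\le k+1$, where $x_{k+1}=0$. Since $\hat f$ has only finitely many zeros, each interval $(x_{i+1},x_i)$ contains a point where $(-1)^iC_f'<0$. So $\hat f$ has $k$ zeros and is negative at a point beyond all of them. This contradicts Lemma 1.

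Thus (3) with $m=k$ characterizes the unique minimizer. If a teacher in $\mathcal T_k$ has $k+1$ optimal overlaps, then $|C_h|$ is maximal at $k+1$ points. By Lemma 1 these are $\infty$ and all the zeros of $C_h'$, so (3) holds. This proves property 2.

*Perturbation.* The zeros of $\hat h$ are simple, so they move smoothly with the $s_j$, and no others appear. The heights $(-1)^iC_h(x_i)$ have gradients $(-1)^i\nabla C_h(x_i)$. The argument after (4) shows that any $k$ of these gradients are linearly independent. We can therefore lower any $k$ of the heights to first order, and by (4) the remaining height then rises. ∎

For $k=1$, the two optimal overlaps are $1$ and $-\sqrt{1-a^2/(2\log2)}$, which recovers the transition at $a_{c2}$ in [1]. In general the hardest teacher lies where $k+1$ phases meet.

## 3 Asymptotic form of the residual error

**Theorem 2.** *As $k\to\infty$,*
$$\gamma_k=(1+o(1))\,\frac{8\sqrt e}{\pi^{3/2}}\,(2k)^{-1/4}\,e^{-\pi\sqrt{k/2}} .$$

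By Theorem 1, the hardest teacher makes $C_h$ oscillate with constant amplitude. We specify the local frequency at which this should happen, and then prove matching upper and lower bounds. In this section $\Omega\to\infty$ is a parameter, and all estimates are uniform in the variables $x,x_*,z,s$ over the ranges stated.

### 3.1 Choice of the frequency

Define $w(x)>0$ for real $x$ by
$$x+\pi w+\log w=\pi\Omega+\log\Omega .$$
Then $w(0)=\Omega$, $w'=-w/(\pi w+1)$ and $0<w''<w^{-2}$. Put
$$\delta=\frac{8}{\pi^{3/2}}\,\Omega^{-1/2}e^{-\pi\Omega/2},\qquad b=\Omega^{1/3},\qquad \ell=\log\Omega .$$
Let $G$ be the centered Gaussian density of variance $\ell^2$, and set
$$\omega_\pm=\big[\max(w(|x|),b)\pm(b-|x|)_+\big]*G .$$
We write $\omega$ for either function, and $\Phi(\theta)=\int_0^\theta\omega$.

The bracket is even and 2-Lipschitz. It lies between $b$ and $2\Omega$, and it equals $b$ for $|x|\ge\pi\Omega$. So $\omega$ is even and entire. For $\theta=x+iy$ with $|y|\le2$, differentiation of $G$ and Taylor's formula give
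$$\omega^{(j)}(\theta)=O(\ell^{1-j})\ \ (j\ge1),\qquad \operatorname{Re}\omega(\theta)=\omega(x)+o(1),\qquad \operatorname{Im}\Phi(\theta)=y\,(\omega(x)+o(1)).\tag{5}$$
In particular, the zeros of $\cos\Phi$ in this strip are real and simple.

The convolution changes the primitive of the bracket by $O(\ell^2)$. Using $w\,dx=-(\pi w+1)\,dw$, we obtain
$$\frac{\Phi(x)}{\pi}=\frac{\Omega^2-w(x)^2}{2}+\frac{\Omega-w(x)}{\pi}+O(b^2)\qquad(0\le x\le\pi\Omega+2b).\tag{6}$$
If $x=\pi\Omega+O(b)$ in this range, then $w(x)=O(b)$. The number of zeros of $\cos\Phi$ in $[0,x]$ is then
$$\Omega^2/2+\Omega/\pi+O(\Omega^{2/3}).\tag{7}$$

The amplitude that goes with the frequency $\omega$ will be
$$\Delta(x)=\frac{8}{\pi^{3/2}}\,\omega(x)^{-1/2}e^{-(x+\pi\omega(x))/2}=\delta\sqrt{w/\omega}\;e^{\pi(w-\omega)/2}.\tag{8}$$
We compare it with $\delta$. The convolution changes the bracket by $O(\ell)$, so on $[0,b/2]$ we have $\omega_+\ge w+b/3$ and $\omega_-\le w-b/3$. For $x\ge b/2$, points farther than $b/2$ from $x$ contribute $o(1)$ to the convolution. Convexity of $w$ then gives $\omega_+\ge w-o(1)$. If also $x\le\pi(\Omega-3b)$, then $w\ge b$ within distance $b/2$ of $x$, and $w''<b^{-2}$ gives $\omega_-\le w+o(1)$. Therefore:

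- For $\omega_+$, we have $\Delta=o(\delta)$ on $[0,b/2]$ and $\Delta\le(1+o(1))\delta$ on $[0,\infty)$.
- For $\omega_-$, we have $\Delta\ge e^{b/2}\delta$ on $[0,b/2]$ and $\Delta\ge(1-o(1))\delta$ on $[0,\pi(\Omega-3b)]$.
- For $\omega_-$, we have $\Delta e^{-\pi\omega/2}=o(\delta)$ on $[0,\infty)$, since $2\omega_--w\ge b/2$ there.

### 3.2 An oscillatory integral

For $\nu\ge1$ and real $x_*$, let
$$I_f(s)=\int_{\mathbb R} f(t)\,e^{i[s\sinh(x_*+t)-\nu t]}\,dt .$$

**Lemma 2.** (a) *There is an absolute constant $A$ such that, for $f\in C^1(\mathbb R)$,*
$$\int_0^\infty|I_f|\,ds\le \frac{A\sqrt\nu}{\cosh x_*}\,\sup_t e^{2|t|}\big(|f|+|f'|\big).$$
(b) *Let $\nu\to\infty$ and $\nu e^{-x_*}\to0$. Let $f$, which may depend on these parameters, be smooth and supported in a fixed interval $[-D,D]$, with each derivative uniformly bounded. For $s=2\nu e^{-x_*-\tau}$, uniformly in $|\tau|\le D+1$,*
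$$I_f(s)=\sqrt{2\pi/\nu}\,\big[e^{i\pi/4+i\nu(1-\tau)}f(\tau)+o(1)\big].\tag{9}$$
*Moreover,*
$$\int_0^\infty|\operatorname{Re}I_f|\,ds=2\sqrt{2\pi\nu}\,e^{-x_*}\Big[\frac2\pi\int|f(t)|e^{-t}dt+o(1)\Big].\tag{10}$$

*Proof.* (a) Normalize the supremum to $1$. In the variable $\sinh(x_*+t)$, the integral $I_f$ is the Fourier transform of $\tilde f=fe^{-i\nu t}/\cosh(x_*+t)$. Since $\cosh(x_*+t)\ge e^{-|t|}\cosh x_*$,
$$\|\tilde f\|_2^2=O(1/\cosh x_*),\qquad \|\tilde f'\|_2^2=O(\nu^2/\cosh^3x_*).$$
Now use the Carlson–Beurling inequality $\|I_f\|_1^2\le\mathrm{const}\cdot\|\tilde f\|_2\|\tilde f'\|_2$, which follows from Cauchy–Schwarz and Plancherel.

(b) The phase is $\nu(e^{t-\tau}-t)-\nu e^{-2x_*-\tau-t}$. For bounded $\tau$, the last term tends to zero with all its derivatives and can be absorbed into $f$. Stationary phase at $t=\tau$ gives (9).

For $|\tau|\ge D+1$, the derivative of the phase has modulus at least a constant times $\nu+se^{x_*}$, and the higher derivatives are $O(se^{x_*})$. Two integrations by parts give $I_f=O((\nu+se^{x_*})^{-2})$. These values of $s$ contribute $O(e^{-x_*}/\nu)$ to (10). For the remaining values, use (9), the relation $|ds|=2\nu e^{-x_*-\tau}d\tau$, and the mean value $2/\pi$ of $|\cos|$. ∎

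### 3.3 Construction of a hard teacher

**Proposition 1.** *There is $h\in\mathcal T_n$, with $n$ of the form (7), such that $\gamma(h)\le(1+o(1))\delta$.*

*Proof.* Take $\omega=\omega_+$ and $X=\pi\Omega+b$, so that $e^{-X/2}=o(\delta)$. Let $\xi$ range over the real zeros of $\cos\Phi$, and let $n$ count those in $(0,X+2]$. By the Hobby–Rice theorem, choose $h\in\mathcal T_n$ with $\hat h(\cosh\xi)=0$ whenever $|\xi|\le X+2$. Then
$$Q(z)=\frac{\sqrt2}{\pi}\,\frac{\cosh(z/2)\,\hat h(\cosh z)}{\omega(z)\cos\Phi(z)}$$
is analytic within distance $1$ of $[0,X]$, and $C_h'=Q\cdot(\sin\Phi)'$.

*An integral formula.* Fix $\eta\in(0,1)$ and put $p(t)=e^{t/2-\eta t^2}/\sinh t$. Let $x_*\in[0,X]$ and $\nu=\omega(x_*)$. Let $|z-x_*|\le1$ with $\cos\Phi(z)\ne0$; the bounds below extend to the zeros by continuity. For $s>0$ define
$$r_\pm(s)=\frac1{2\pi i}\int_{\mathbb R\pm i\pi/2}\frac{e^{-s\cosh\theta}}{\cos\Phi(\theta)}\,p(\theta-z)\,d\theta .$$
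The residue theorem gives
$$\frac{e^{-s\cosh z}}{\cos\Phi(z)}=r_-(s)-r_+(s)+\sum_\xi\frac{e^{-s\cosh\xi}\,p(\xi-z)}{\omega(\xi)\sin\Phi(\xi)} .$$
Here the contour is closed by distant vertical segments through real points where $\Phi\in\pi\mathbb Z$. On these segments $|\cos\Phi|\ge1/2$, $|e^{-s\cosh\theta}|\le1$ and $p\to0$.

Multiply by $h(s)$ and integrate. The terms with $|\xi|\le X+2$ vanish. By (2), each other term is $O(e^{(\xi-x_*)/2-|\xi|}/\omega(\xi))$, and a unit interval contains $O(\omega)$ zeros. Hence
$$|Q(z)|\le\frac{\sqrt2}{\pi}\Big|\frac{\cosh(z/2)}{\omega(z)}\Big|\int_0^\infty|r_--r_+|\,ds+O(e^{-X/2}).\tag{11}$$

*A bound on the discs.* We have $r_-=\pi^{-1}e^{-\pi\nu/2}I_f$, where, with $\theta=x_*+t-i\pi/2$,
$$f(t)=\frac{\exp\{-i[\Phi(\theta)-\nu(t-i\pi/2)]\}}{i\,(1+e^{-2i\Phi(\theta)})}\;p(\theta-z).$$
By (5), the numerator has modulus $(1+o(1))e^{-\pi(\omega(x_*+t)-\nu)/2}$, and every derivative of its exponent is $O(1+|t|)$. The term $e^{-2i\Phi}$ is $o(1)$ with each of its derivatives. The Gaussian factor in $p$ therefore gives $f^{(j)}(t)=O_{j,\eta}(e^{-3|t|})$.

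The integral $-r_+$ is the complex conjugate of $r_-$ taken at $\bar z$. Lemma 2(a) and (11) now give
$$|Q(z)|\le O_\eta(\Delta(x_*))+o(\delta).$$
So $Q=o(\delta)$ on $[0,b/2]$. By Cauchy's estimates, each derivative of $Q$ is $O(\delta)$ on $[0,X]$.

*The sharp bound.* Let $z=x_*\ge b/2$, so that $r_--r_+=2\operatorname{Re}r_-$. For bounded $t$, (8) gives
$$|f(t)|e^{-t}\le(1+o(1))\,\frac{\Delta(x_*+t)}{\Delta(x_*)}\,\frac{e^{\eta\pi^2/4}}{\cosh t}.$$
Split $f$ by a smooth cutoff with values in $[0,1]$, supported in $[-D,D]$ and equal to $1$ on $[1-D,D-1]$. Apply (10) to the central part and Lemma 2(a) to the rest. Then (11) yields
$$|Q(x_*)|\le\frac{\Delta(x_*)}{\pi}\int_{-D}^{D}|f|e^{-t}dt+\big(O_\eta(e^{-D})+o(1)\big)\delta\le\big(e^{\eta\pi^2/4}+O_\eta(e^{-D})+o(1)\big)\delta ,$$
since $\int dt/\cosh t=\pi$. The function $Q$ does not depend on $D$ or $\eta$. Letting $\Omega\to\infty$, then $D\to\infty$, then $\eta\to0$, we conclude that $|Q|\le(1+o(1))\delta$ on $[0,X]$.

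*Integration.* For $x\le X$,
$$C_h(x)=Q(x)\sin\Phi(x)-\int_0^xQ'\sin\Phi .$$
Each further integration by parts gains a factor $1/b$, because $1/\omega$ and each of its derivatives are $O(1/b)$. After four of them, the last integral is $O(\delta/b+\delta X/b^4)=o(\delta)$. Beyond $X$, (2) shows that $C_h$ changes by $o(\delta)$. ∎

### 3.4 A bound for all teachers

For the converse we construct a bounded function $g$ for which $C_g$ oscillates as fast as $\sin\Phi$ with amplitude nearly $\delta$. Take $\omega=\omega_-$ and $X=\pi(\Omega-3b)$. A *half-period* is an interval in $[0,X]$ between consecutive zeros of $\cos\Phi$.

**Proposition 2.** *Fix $\eta\in(0,1)$. For large $\Omega$ there is a real function $g$ with $|g|\le1$ such that the increments of $C_g$ over successive half-periods alternate in sign and have modulus at least $2(1-\eta)\delta$.*

*Proof.* Fix an integer $M>1/\eta$. Let $P(\varphi)=\sum_{m=1}^Mp_m\cos m\varphi$ be the Fejér mean of $\operatorname{sign}\cos\varphi$. Then $|P|\le1$ and $p_1=\frac4\pi\frac M{M+1}$. Put
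$$\chi=\mathbf 1_{[\ell^2,\pi\Omega]}*G,\qquad V(\theta)=e^{-i\Phi(\theta)-\pi\omega(\theta)/2}.$$
For $\theta=x+iy$ with $|y|\le2$, we have $|\chi(\theta)|\le(1+o(1))\chi(x)$ and $\chi^{(j)}(\theta)=O(\ell^{-j})$. By (5),
$$|V(\theta)|=(1+o(1))\,e^{(y-\pi/2)\omega(x)} .\tag{12}$$
Define
$$U(\theta)=\frac{\chi(\theta)\sqrt{2\pi\omega(\theta)}}{1+\cosh\theta}\sum_{m=1}^Mp_m\sqrt m\;e^{-i(m-1)\pi/4}\,V(\theta-\log m)^m ,$$
and set $F(\cosh\theta)=U(\theta)+U(-\theta)$.

The map $\cosh$ takes the strip $|\operatorname{Im}\theta|\le\pi/2$ onto the closed right half-plane and identifies only $\theta$ with $-\theta$. So $F$ is analytic there. For fixed $\Omega$, the decay of $\chi$ gives $F=O(|\lambda|^{-2})$ at infinity. By Cauchy's formula, $F=\hat g_0$, where
$$g_0(s)=\frac1{2\pi}\int_{\mathbb R}F(iy)e^{isy}dy .$$

*The size of $g_0$.* Substitute $y=\sinh x$ and $\theta=x+i\pi/2$, and note that $|1+i\sinh x|=\cosh x$. By (12), the term $U(-\theta)$ contributes $O(\Omega^{3/2}e^{-\pi b})$. Thus $g_0=\sum_m p_me^{-i(m-1)\pi/4}g_m+o(1)$, with
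$$g_m(s)=\int_{\mathbb R}\sqrt{\frac{m\omega(\theta)}{2\pi}}\;\frac{\chi(\theta)\cosh x}{1+i\sinh x}\;V(\theta-\log m)^m\;e^{is\sinh x}\,dx .$$
On an interval of fixed length about any point $x'$, (5) and (12) show that the integrand is
$$\sqrt{\omega(x')}\;e^{i[s\sinh x-m\omega(x')(x-x')]}$$
times a function that is $O(1)$ with each of its derivatives.

Since $\omega'/\omega=O(1/b)$, each $s>0$ equals $2\omega(x_*)e^{-x_*}$ for exactly one $x_*$. Put $\nu=\omega(x_*)$ and $D=2+\log M$. Split $g_m$ by a smooth partition of unity with uniformly bounded derivatives and supports of bounded length. Choose it so that one member, the central one, equals $1$ on $[x_*-D,x_*+D]$. There are three kinds of pieces.

- The pieces not contained in $[\ell^2/2,4\Omega]$ contribute $O(\sqrt\Omega\,e^{-\ell^2/20})=o(1)$ in total, by the decay of $\chi$.
- On the other non-central pieces, $s\cosh x/\omega(x)=e^{(1+o(1))(x-x_*)}$ with $|x-x_*|\ge D$. The derivative of the phase therefore has modulus at least a constant times $s\cosh x+\omega(x)\ge b$, and its higher derivatives are $O(s\cosh x)$. Five integrations by parts bound each piece by $O(\sqrt\Omega\,b^{-5})$. There are $O(\Omega)$ pieces, so their sum is $O(\Omega^{-1/6})$.
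- If the central piece lies in $[\ell^2/2,4\Omega]$, we apply (9) with $m\nu$ in place of $\nu$. The stationary point is $\tau=\log m$, which cancels the shift in the argument of $V$.

The result is
$$g_m(s)=e^{-i\pi/4}\chi(x_*)\big[e^{i\nu}V(x_*+i\pi/2)\big]^m+o(1).$$
This also holds when the central piece is of the first kind, because then $\chi(x_*)=o(1)$.

By (12), the bracket equals $(1+o(1))e^{i(\varphi+\pi/4)}$ for a real $\varphi$ that does not depend on $m$. Hence, uniformly in $s$,
$$\operatorname{Re}g_0(s)=\chi(x_*)P(\varphi)+o(1).$$
We may therefore take $g=(1-o(1))\operatorname{Re}g_0$, with a constant factor, so that $|g|\le1$.

*The oscillation of $C_g$.* For real $\theta=\pm x$, the powers of $V$ with $m\ge2$ are $O(e^{-\pi\omega(x)})$. From (1) and (8),
$$C'_{\operatorname{Re}g_0}(x)=\frac\pi4\,W(x)\,\omega(x)\big[p_1\cos\Phi(x)+O(e^{-\pi\omega(x)/2})\big],\qquad W(x)=\frac{\chi(x)+\chi(-x)}{1+e^{-x}}\,\Delta(x).$$
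We have $\chi\ge e^{-\ell^2}$ on $[0,b/2]$ and $\chi=1-o(1)$ on $[b/2,X]$. The bounds at the end of Section 3.1 then give $W\ge(1-o(1))\delta$ and $We^{-\pi\omega/2}=o(\delta)$ on $[0,X]$.

Over a half-period, $\int\omega|\cos\Phi|\,dx=2$ and $\int\omega\,dx=\pi$. So the increment of $C_g$ has the sign of $\cos\Phi$ and modulus at least $(2-o(1))\frac M{M+1}\delta$. ∎

*Proof of Theorem 2.* Take $\Omega=\sqrt{2k}-1/\pi\pm k^{-1/8}$. With either sign,
$$\delta=(1+o(1))\frac{8\sqrt e}{\pi^{3/2}}(2k)^{-1/4}e^{-\pi\sqrt{k/2}},$$
and the count (7) is $k\pm\sqrt2\,k^{3/8}+O(k^{1/3})$.

With the lower sign, Proposition 1 gives $\gamma_k\le(1+o(1))\delta$.

With the upper sign, there are at least $k+2$ half-periods for large $k$. Suppose $h\in\mathcal T_k$ has $\gamma(h)<(1-\eta)\delta$, and take $g$ from Proposition 2. The increments of $C_{h-g}$ over the half-periods alternate strictly in sign, so the transform of $h-g$ has at least $k+1$ sign changes. Since $(h-g)h\ge0$, this contradicts Lemma 1. Thus $\gamma_k\ge(1-\eta)\delta$ for large $k$, and $\eta$ is arbitrary. ∎

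## 4 Positions of the wedges

The same comparison function determines the shape of the hardest teacher. Its reversal points accumulate at the origin with the tapered exponential spacing familiar from poles of rational approximants [13].

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. For the teacher of Theorem 1, as $k\to\infty$ and uniformly in $\epsilon k\le j\le(1-\epsilon)k$, both $\log a_j$ and $\log\sqrt{1-R_j^2}$ equal*
$$-\frac{\pi}{\sqrt2}\big(\sqrt k-\sqrt j\big)+O(\log k).$$

*Proof.* Let $h$ be this teacher. Let $n(S)$ count the $s_j\le S$, and put $d=\lceil\sqrt k\rceil$.

We first localize the rule of signs. Suppose $|f|\le2$ and $fh\ge0$. Suppose also that the increments of $C_f$ over $q$ successive intervals alternate in sign and have modulus at least $\gamma_k$. Then, for $y\ge0$ and large $k$:

- (A) if the intervals lie in $[y,\infty]$, then $n(ke^{-y})\ge q-1$;
- (B) if they lie in $[0,y]$, then $k-n(e^{-y})\ge q-1-d$.

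For (A), set $f$ equal to zero on $s>ke^{-y}$. For $\lambda\ge\cosh y$, this changes $\hat f(\lambda)$ by at most $2e^{-k/2}/\lambda$. Each increment changes by $O(e^{-k/2})$, which is $o(\gamma_k)$ by Theorem 2. The increments still alternate, and Lemma 1 applies.

For (B), expand $e^{-\lambda s}$ on $s\le e^{-y}$. For $\lambda\le\cosh y$, this range of $s$ contributes to $\hat f$ a polynomial of degree less than $d$, with error at most $2/(\lambda\,d!)$. Since $1/d!=o(\gamma_k)$, the polynomial plus the transform of $f\mathbf 1_{s>e^{-y}}$ has at least $q-1$ sign changes. Differentiate $d$ times and apply Lemma 1.

Now take $g$ from Proposition 2 with $\eta=1/2$ and $\Omega=\sqrt{2k}-2$. By Theorem 2, $\delta\ge3\gamma_k$ for large $k$. So $f=h-g$ satisfies our assumptions on the half-periods. Put
$$\mu(y)=\tfrac12\big(\sqrt{2k}-y/\pi\big)_+^2 .$$
On $[0,X]$ we have $w(y)=\sqrt{2k}-y/\pi+O(\log k)$. By (6), the numbers of half-periods above and below any $y\ge0$ are therefore $\mu(y)$ and $k-\mu(y)$, up to $O(\sqrt k\log k)$. A shift of $y$ by $\log k$ changes $\mu$ by at most the same order. Hence (A) and (B), together with $n\le k$, give
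$$n(e^{-y})=\mu(y)+O(\sqrt k\log k)\qquad(y\ge-\log k).$$

Next apply (A) and (B) to $f=h$ and the intervals $[x_{i+1},x_i]$ of (3). It follows that, for $y\ge0$, the number of $x_i\ge y$ is also $\mu(y)+O(\sqrt k\log k)$.

Finally, $\mu(y)=j$ at $y_j=\pi(\sqrt{2k}-\sqrt{2j})$. In the stated range of $j$, both $y_j$ and $|\mu'(y_j)|$ are of order $\sqrt k$. So $-\log s_j$ and $x_j$ both equal $y_j+O(\log k)$. The theorem follows from $a_j^2=2s_j$ and $1-R_j^2=1/\cosh x_j$. ∎

## 5 Remarks

The error $(1-\gamma_k)/2$ bounds every off-line or on-line strategy whose output is a simple perceptron without threshold. On the hardest teacher the bound is attained by a conventional on-line rule, because no local minimum of $E_T$ is metastable. For Hebbian learning with queries on the decision boundary [14], the order parameter equations of [1] with $u=0$ and unit learning rate become
$$\frac{dl}{d\alpha}=\frac1{2l},\qquad \frac{dR}{d\alpha}=-\frac{\sqrt{2\pi}\,(1-R^2)\,E_T'(R)}{l}-\frac{R}{2l^2}.$$
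Here $l>0$ is the scaled length of the student and $\alpha$ is the number of examples per dimension. A solution starting at $R=0$ stays between $0$ and $(-1)^kR_k$. Away from the latter point the first term eventually dominates, and $\int^\infty d\alpha/l=\infty$. Hence $R\to(-1)^kR_k$, which is optimal by Theorem 1.

Theorem 2 comes without an effective error term. For spherical inputs it describes the limit $N\to\infty$ taken before $k\to\infty$. The behavior when $k$ and $N$ grow together remains open.
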